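# A Short Proof of the Robust Cutpoint Bound in the Logical Analysis of Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby [2] bounded the generalization error of a union of boxes in terms of the distances between its cutpoints and the training data. We give a short, self-contained proof of their theorem. Hypotheses are described approximately by words over a three-letter alphabet, and we take a single union bound over one high-error hypothesis per word. No symmetrization is needed, and all parameter values are handled at once. The argument also improves the constants and allows each cutpoint its own robustness.

*Keywords:* Logical analysis of data, Generalization error, Cutpoints, Occam's razor

## 1. Logical analysis of numerical data

### 1.1. Patterns, cutpoints and boxes

The logical analysis of data (LAD) [8] explains labeled binary observations by a disjunction of *patterns*, each of which is a conjunction of literals. Numerical observations are brought into this framework by comparing their attributes with thresholds, known as *cutpoints* [6, 7]. A pattern then defines an axis-parallel box, and the resulting classifier is the indicator function of a union of boxes.

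### 1.2. Robustness

Anthony and Ratsaby [2] showed that such a classifier predicts well if it fits the sample and its cutpoints keep away from the observed attribute values. Their proof first fixes the numbers of cutpoints and boxes and the robustness parameters. Following [14], it introduces a second sample, using a Chernoff bound. It then rounds the cutpoints to a grid, tracks robustness on both samples, and averages over a group of swaps. A multidimensional extension of a lemma from [4] makes the result uniform in the robustness parameters, and a further union bound deals with the other parameters. We know of no other proof of their theorem. The related bounds in [1, 3, 10] concern different classifiers or different measures of complexity.

A more elementary tool is Occam's razor [5], a union bound over a countable set of hypotheses; see [11] for its weighted form. The trade-off between margin and description size was studied by Laviolette, Marchand and Shah [12]. Closest to our approach is the work of Shah, Marchand and Corbeil [13], who apply Occam's razor to conjunctions of decision stumps with dyadic thresholds, so that a wide margin gives a short code. Used directly, this method bounds the error of a hypothesis with *rounded* cutpoints. The theorem of [2] concerns the original hypothesis, whose error may be larger, since the distribution can put mass between a cutpoint and its rounded value.

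We avoid this difficulty by letting a code word stand for all the hypotheses that match it, and representing the word by one of *large error*, if there is one. Robustness forces every matching hypothesis to fit the sample, and the representative is unlikely to do so.

The dyadic coding follows the idea in [13]. The count of boxes, and the observation that small movements of robust cutpoints preserve the labels, come from [2]. Our probabilistic step is a small variation on [5], similar in spirit to bracketing arguments (see [9]), and we claim no priority for it as a general principle.

## 2. Assessing the accuracy of learning

### 2.1. The probabilistic framework

Fix positive integers $d$ and $m$, and let $P$ be any probability distribution on $[0,1]^d\times\{0,1\}$. A *sample* $\mathbf s$ consists of $m$ labeled observations $(x,b)$ drawn independently from $P$. The *error* of a classifier $h$ is

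$$\mathrm{er}_P(h)=P\{(x,b):h(x)\ne b\}.$$

We call $h$ *consistent* with $\mathbf s$ if $h(x)=b$ for every $(x,b)$ in $\mathbf s$. For a fixed $h$, this happens with probability $(1-\mathrm{er}_P(h))^m$.

### 2.2. The hypotheses, and robustness

A *hypothesis* is specified by cutpoints

$$a^{(j)}_1<\dots<a^{(j)}_{l_j}\quad\text{in }[0,1]\qquad(j=1,\dots,d)$$

and a finite list of boxes based on them. With $a^{(j)}_0=0$ and $a^{(j)}_{l_j+1}=1$, each box has the form

$$\prod_{j=1}^d\big[a^{(j)}_{p_j},a^{(j)}_{q_j}\big),\qquad p_j,q_j\in\{0,\dots,l_j+1\}.$$

We call $(p_1,q_1,\dots,p_d,q_d)$ the *index tuple* of the box. The hypothesis takes the value 1 on the union of its boxes and 0 elsewhere.

Writing $x_j$ for the $j$th coordinate of $x$, the *robustness* of the cutpoint $a^{(j)}_i$ on $\mathbf s$ is

$$\rho^{(j)}_i=\min_{(x,b)\text{ in }\mathbf s}\big|x_j-a^{(j)}_i\big|.$$

**Definition 2.1** ([2])**.** *Let $\Gamma=(\gamma_1,\dots,\gamma_d)\in(0,1)^d$. A hypothesis is $\Gamma$-robust on $\mathbf s$ if it is consistent with $\mathbf s$ and $\rho^{(j)}_i\ge\gamma_j$ for all $j$ and all $1\le i\le l_j$.*

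## 3. The generalization error bound

The main theorem of [2] is the following.

**Theorem 3.1** (Anthony and Ratsaby)**.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\Gamma\in(0,1)^d$ and all $l_1,\dots,l_d,N\in\mathbb N$. If a hypothesis $h$ has $l_j$ cutpoints for attribute $j$, has at most $N$ boxes, and is $\Gamma$-robust on $\mathbf s$, then*

$$\mathrm{er}_P(h)<\frac2m\left(\sum_{j=1}^d(l_j+2)\log_2\frac{16}{\gamma_j}+N+2N\sum_{j=1}^d\log_2(l_j+2)+\log_2\frac2\delta\right).$$

We prove it in a stronger form.

**Theorem 3.2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $N$ and all hypotheses $h$ with at most $N$ boxes. If $h$ is consistent with $\mathbf s$ and all its cutpoints have positive robustness, then*

$$\mathrm{er}_P(h)<\frac{L\ln6+\ln(1/\delta)}{m},$$

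*where*

$$L=d+\sum_{j=1}^d\sum_{i=1}^{l_j}\log_2\frac4{\rho^{(j)}_i}+N+2N\sum_{j=1}^d\log_2(l_j+2).\tag{1}$$

This implies Theorem 3.1. Indeed, if $h$ is $\Gamma$-robust, then

$$d+\sum_{j=1}^d\sum_{i=1}^{l_j}\log_2\frac4{\rho^{(j)}_i}\le\sum_{j=1}^d\left(1+l_j\log_2\frac4{\gamma_j}\right)\le\sum_{j=1}^d(l_j+2)\log_2\frac{16}{\gamma_j},$$

while $\ln6<2$ and $\ln(1/\delta)<2\log_2(2/\delta)$.

## 4. Cutpoint selection

In [2], cutpoints are selected through a weighted set-covering problem, in which a cutpoint of robustness $\rho$ costs $\phi(\rho)$ for a decreasing function $\phi$. That objective charges each cutpoint separately, whereas Theorem 3.1 sees only the least robust cutpoint of each attribute. The double sum in (1) is exactly such an objective, with $\phi(\rho)=\log_2(4/\rho)$. Theorem 3.2 therefore supports the procedure more directly, although the bound also depends on the number of boxes subsequently needed. A similar charge for each threshold is used for conjunctions in [13].

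## 5. Proof of the generalization error bound

A *word* is a non-empty finite string over $\{0,1,\#\}$, and $|w|$ denotes the length of $w$. Fix a binary expansion $0.c_1c_2\ldots$ for each number in $[0,1]$, with $1=0.11\ldots$ in particular. A word *describes* a hypothesis if it can be produced from it as follows.

1. For $j=1,\dots,d$ in turn, go through the cutpoints of attribute $j$ in increasing order. For each, write a non-empty initial segment $c_1\ldots c_k$ of its expansion, followed by $\#$. Close the attribute with one further $\#$.
2. Number the $M=\prod_j(l_j+2)^2$ possible index tuples lexicographically, starting from 0. For each box, append the number of its index tuple, using exactly $\lceil\log_2M\rceil$ binary digits.

Let $H_w$ be the set of all hypotheses that $w$ describes. This set does not depend on the sample.

**Lemma 5.1.** *Suppose that $h$ has at most $N$ boxes, is consistent with $\mathbf s$, and has only cutpoints of positive robustness. Then $h\in H_w$ for some word $w$ such that $|w|\le L$ and every member of $H_w$ is consistent with $\mathbf s$.*

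**Proof:** Describe $h$ using $k=\lfloor\log_2(2/\rho)\rfloor$ digits for a cutpoint of robustness $\rho\in(0,1]$. Then $k\ge1$ and $2^{-k}<\rho$. This cutpoint contributes $k+1\le\log_2(4/\rho)$ symbols to the resulting word $w$. Closing the attributes takes $d$ symbols, and the boxes take at most $N(1+\log_2M)$. Hence $|w|\le L$.

The word can be read in only one way. The symbols closing the attributes are the $\#$'s not immediately preceded by a digit. So $w$ determines the $l_j$ and the recorded digits of each cutpoint, hence $M$, and hence the index tuples.

Any $g\in H_w$ is therefore obtained from $h$ by keeping the index tuples and replacing each cutpoint $a$, of attribute $j$ say, by a number $a'$ with the same first $k$ digits. For every $(x,b)$ in $\mathbf s$,

$$|a-a'|\le2^{-k}<\rho\le|x_j-a|,$$

so $x_j$ lies strictly on the same side of $a'$ as of $a$. Thus $x$ belongs to a box of $g$ exactly when it belongs to the corresponding box of $h$, and $g(x)=h(x)=b$. □

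**Lemma 5.2.** *With probability at least $1-\delta$, the following holds for every word $w$. If all members of $H_w$ are consistent with $\mathbf s$, then they all have error less than*

$$\epsilon_w=\frac{|w|\ln6+\ln(1/\delta)}m.$$

**Proof:** Call $w$ *bad* if $H_w$ contains a hypothesis of error at least $\epsilon_w$. For each bad $w$, fix one such hypothesis $g_w$. This choice depends on $P$ but not on $\mathbf s$, so $g_w$ is consistent with $\mathbf s$ with probability

$$(1-\mathrm{er}_P(g_w))^m\le e^{-m\epsilon_w}=\delta\,6^{-|w|}.$$

There are $3^n$ words of length $n$. Hence the probability that some $g_w$ is consistent is at most

$$\sum_{n=1}^\infty3^n\,\delta\,6^{-n}=\delta.$$

Outside this event, $H_w$ has an inconsistent member whenever $w$ is bad, which is the assertion. □

**Proof of Theorem 3.2:** Suppose that $\mathbf s$ has the property in Lemma 5.2. Given $h$ as in the theorem, take the word $w$ supplied by Lemma 5.1. Then

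$$\mathrm{er}_P(h)<\epsilon_w\le\frac{L\ln6+\ln(1/\delta)}m.\qquad\square$$

## 6. Conclusions

The robust cutpoint bound of Anthony and Ratsaby follows from a count of symbols, the inequality $1-t\le e^{-t}$ and one geometric series. Choosing a high-error representative for each word removes the need for the second sample, the Chernoff bound and the swapping group. The word itself records the precision of the cutpoints and the numbers of cutpoints and boxes, so uniformity in these parameters needs no separate argument.
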